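# The Computational Limit of Power Control in Massive MIMO with Dynamic User Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much traffic a multi-cell massive MIMO downlink can carry with polynomial computation and polynomial backlog when users arrive and depart at random. The log-SINR policy of Assaad, Hajri, Bonald and Ephremides carries all traffic lying an inverse-polynomial margin inside the *static region*, the set of rates reachable without time sharing. We prove that, for arbitrary large-scale gains and unless NP ⊆ BPP, the boundary of this region is a sharp worst-case threshold for all efficient policies. With $n$ user locations and any fixed $\theta>0$, no such policy can guarantee to exceed it by a factor $1+n^{-\theta}$. This holds at an arbitrarily small constant fraction of capacity for a suitable constant number of antennas, and at a fraction $n^{-1+\epsilon}$ for exponentially many antennas. For any fixed number of antennas it holds, at low SINR, at a fraction $n^{-1+\theta+\epsilon}$ when $\theta+\epsilon<1$. We also show that it is NP-hard to distinguish networks whose static region is within $1+\epsilon$ of the stability region in every direction from networks in which time sharing gains any given constant factor.

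## I. Introduction

In a massive MIMO network, interference and pilot contamination make the user rates non-concave functions of the powers. Two regions therefore have to be distinguished. The static region $\Lambda^{st}$ contains the rates offered by a single power vector. Its convex hull $\Lambda^{max}$ is the stability region under time sharing. Assaad et al. [1] proposed maximizing the sum of the log-SINRs weighted by the numbers of users, which is a convex problem. Their goal was a policy of polynomial complexity that is stable on all of $\Lambda^{max}$. Their proof covers the interior of $\Lambda^{st}$, and we show that for positive gains the policy is unstable outside $\Lambda^{st}$. This raises the question of how far beyond $\Lambda^{st}$ any efficient policy can go.

It is known that all of $\Lambda^{max}$ is out of reach. Sum-rate maximization is NP-hard [2], and SINR scheduling with arbitrary gains is hard to approximate within $n^{1-\epsilon}$ [3]. The closest work is that of Shah, Tse and Tsitsiklis [4], who rule out polynomial computation with polynomial queues even at a small fraction of capacity. These results do not locate the hard traffic relative to $\Lambda^{st}$. They leave open, for example, whether an efficient policy can double the static throughput whenever time sharing offers a much larger gain. Other work gives conditions under which the two regions coincide [5]–[7].

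To our knowledge, this paper is the first to determine where the hardness begins. In the worst case, it begins at the boundary of $\Lambda^{st}$.

- It is NP-hard to distinguish networks in which full power is *exactly* sum-rate optimal from networks in which time sharing multiplies every rate by a large factor. The factor is any constant for a suitable constant number of antennas, and $n^{1-\epsilon}$ for exponentially many. An approximate version holds for every fixed number of antennas (Theorem 6).
- It is NP-hard to distinguish $\Lambda^{max}\subseteq(1+\epsilon)\Lambda^{st}$ from an arbitrarily large constant gap between the regions (Theorem 8).
- Unless NP ⊆ BPP, no efficient policy guarantees polynomial backlog just outside $\Lambda^{st}$, even far below capacity (Theorem 9). The policy of [1] guarantees it just inside (Theorem 3).

These are worst-case statements over the gains. We do not claim them for gains generated by planar path loss.

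Section II gives the model and Section III analyzes the log-SINR policy. Section IV constructs the hard networks, and Section V derives the lower bound on policies. Section VI gives an example and Section VII concludes.

## II. System Model

### A. Physical Layer and Pilot Contamination

We use the conjugate beamforming model of [1]. Each base station (BS) has $M\ge2$ antennas. Location $k\in\{1,\dots,n\}$ is served by BS $l_k$ and has large-scale gain $g_{k,l}\geq0$ to BS $l$, with $g_{k,l_k}>0$. Let $\mathcal I_k$ be the set of locations using the same pilot as $k$, let $\tau$ be the pilot length, and let $\rho$ be the pilot SNR. The SINR is

$$
\gamma_k(p)=\frac{G_{kk}p_k}{1+\sum_i g_{k,l_i}p_i+\sum_{i\in\mathcal I_k\setminus k}G_{ki}p_i},\qquad
G_{ki}=\frac{(M-1)\tau\rho\,g_{k,l_i}^2}{1+\tau\rho\sum_{j\in\mathcal I_i}g_{j,l_i}}. \tag{1}
$$

A vector $p\ge0$ is feasible if $\sum_{k:l_k=l}p_k\le P_l$ for all $l$. The rate is $R_k(p)=\log(1+\gamma_k(p))\le\log M$, with natural logarithms. Define

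$$
\Lambda^{st}=\{\mu\ge0:\ \mu\le R(p)\text{ for some feasible }p\},\qquad \Lambda^{max}=\operatorname{conv}\Lambda^{st}.
$$

We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, and $\mathbf 1$ and $J$ for the all-ones vector and matrix.

### B. Flow Arrivals and Policies

The number $X_k(t)$ of users at location $k$ increases by one at rate $\lambda_k$. When positive, it decreases by one at rate $R_k(p(t))$. The network starts empty.

**Definition 1.** The *backlog* of a policy is $\bar X=\sup_{T>0}\frac1T\int_0^T\mathbb E|X(t)|\,dt$. The network is *stable* if $\bar X<\infty$.

Up to its boundary, $\Lambda^{max}$ is the set of arrival rates that some policy stabilizes. In complexity statements all parameters are rational, and the *size* of an instance is the bit length of the network and of $\lambda$.

**Definition 2.** A *polynomial-time policy* is a randomized algorithm with memory, called at every arrival, every departure and the start of every slot. There are polynomially many slots per unit time. The algorithm sees the network, $\lambda$ and the ordered list of past events. It returns a feasible power vector, or several with time fractions, in which case the rates are averaged. Each call takes time polynomial in the size and the number of past events.

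The supremum in Definition 1 matters. With only a long-run criterion, a policy could spread an exhaustive search over exponentially many slots.

## III. Power Allocation in the Static Region

### A. The Log-SINR Policy

In state $x$, the policy of [1] gives no power to empty locations and solves

$$
U(x)=\max_{p\text{ feasible}}\ \sum_{k:x_k>0}x_k\log\gamma_k(p). \tag{2}
$$

The problem is convex in the variables $\log p_k$ [1, Prop. 4]. No SINR exceeds $M$, so comparison with an equal power split shows that the optimal $\log p_k$ are at least $-|x|\cdot\mathrm{poly}(\text{size})$. The ellipsoid method therefore solves (2) within additive error 1 in the time allowed by Definition 2.

### B. Stability Analysis

**Theorem 3.**

(a) If $\epsilon>0$, $(1+\epsilon)\lambda\in\Lambda^{st}$, and (2) is solved within additive error 1, then
$$\bar X\le\frac{n+(1+\epsilon)(|\lambda|+1)}{\epsilon}.$$

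(b) If all gains are positive, (2) is solved exactly, and $\lambda\notin\Lambda^{st}$, then the network is unstable.

Part (a) is a quantitative form of the argument in [1]. Results analogous to (b) are known for $\alpha$-fair allocations [8].

*Proof.* Discard the locations with $\lambda_k=0$. Let $\varphi(s)=\log(e^s-1)$, which is increasing and concave and satisfies $\varphi(R_k)=\log\gamma_k$. Put $\mu=(1+\epsilon)\lambda$ and $w_k=\varphi'(\mu_k)\in[1/\mu_k,\,1+1/\mu_k]$. Concavity and near-optimality give

$$\sum_kw_kx_k(\mu_k-R_k)\le\sum_{k:x_k>0}x_k\big(\varphi(\mu_k)-\varphi(R_k)\big)\le1 .$$

The drift of $\frac12\sum_kw_kx_k(x_k+1)$ is therefore

$$\sum_kw_k\lambda_k+\sum_kw_kx_k(\lambda_k-R_k)\le|\lambda|+\frac n{1+\epsilon}+1-\frac{\epsilon}{1+\epsilon}|x|.$$

Integrating from the empty state proves (a). Part (b) is proved in Appendix A. ∎

## IV. Complexity of Improving on Static Power Control

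### A. Symmetric Networks

Call a network *symmetric* if it has the following properties. Each cell has one location and power limit $P$. All cells share one pilot, with $\tau=1$. The gain matrix $g$ is symmetric, with unit diagonal, entries in $[0,1]$, and a common row sum $q$. In particular, every location is served by a strongest BS.

Given $c>0$ and an integer $M>1+cq$, the choice $\rho=c/(M-1-cq)$ turns (1) into

$$\gamma_k(p)=\frac{c\,p_k}{1+(Bp)_k},\qquad B_{kk}=1,\quad B_{kj}=g_{kj}+cg_{kj}^2\ \ (j\ne k). \tag{3}$$

We can thus specify a network by $g$, $c$, $P$ and $M$.

**Lemma 4.** Let $p$ be feasible, $0\le y\le\gamma(p)/c$, and $Y=\operatorname{diag}(y)$. Then $Y^{1/2}BY^{1/2}$ has spectral radius at most 1. In particular, $y^TBy\le|y|$. If $P=1$, both statements also hold with $B+I$ in place of $B$.

*Proof.* On the support of $y$, the vector $p$ is positive and $YBp\le p$. Hence the corresponding principal submatrix of $YB$ has spectral radius at most 1. It is similar to the nonzero block of $Y^{1/2}BY^{1/2}$. Testing on the vector $(\sqrt{y_k})$ gives the second statement. If $P=1$, then $p_k\le1$, so $Y(B+I)p\le p$ as well. ∎

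### B. Hardness of Improving on Full Power

Let $\alpha(H)$ and $\chi(H)$ be the independence and chromatic numbers of an $N$-vertex graph $H$. We use two known results.

- **(H1)** For every $\eta>0$, it is NP-hard to distinguish $\chi(H)\le N^\eta$ from $\alpha(H)\le N^\eta$ [9], [10].
- **(H2)** For every integer $K_0$ there are constants $\chi\geq 2$ and $\Delta_0$ such that it is NP-hard to distinguish $\chi(H)\le\chi$ from $\alpha(H)\le N/(K_0\chi)$ for graphs of maximum degree at most $\Delta_0$ ([11], in the form used in [12]).

In (H1), we may take $H$ regular of degree $\Delta=N/2$. To do so, take two copies of the graph and join $v$ in the first to $v'$ in the second whenever $v,v'$ are equal or nonadjacent in the original. This at most doubles both parameters.

In (H2), we may take $H$ regular of any fixed degree $\Delta\ge\Delta_0$. Take two copies, join each vertex of degree below $\Delta$ to its twin, and repeat $\Delta$ times. This preserves $\chi$-colorability and does not increase $\alpha(H)/N$.

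In both cases, write $\alpha$ and $\chi$ for the two thresholds, rounded down to integers in (H1).

Let $H$ be $\Delta$-regular with adjacency matrix $A$. Our network has one cell for each vertex of $m\ge2$ copies of $H$, so $n=mN$, and it has $P=1$. Within a copy, the cross gain is $g_{in}$ between adjacent vertices and zero otherwise. Between different copies it is $g_{out}$. Put $a=g_{out}+cg_{out}^2$ and $b=g_{in}+cg_{in}^2$. Then

$$B+I=aJ+E,$$

where $E$ is block diagonal with $N\times N$ blocks $2I+bA-aJ$. The rows of $B+I$ sum to

$$S=2+b\Delta+a(n-N)\ge an/2,$$

and the absolute row sums of $E$ are at most $\bar e=2+b\Delta+aN$.

Full power gives every location the SINR $\gamma_0=c/S$ and the rate $r=\log(1+\gamma_0)$. If $\chi(H)\le\chi$, activating one color class of one copy at a time shows that

$$\frac{\log(1+c/2)}{\chi m}\,\mathbf 1\in\Lambda^{max}. \tag{4}$$

The next lemma treats the other case. Its second part gives exact global optimality: the concavity of the logarithm costs more than any rearrangement of the interference can gain.

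**Lemma 5.** Suppose that $\alpha(H)\le\alpha$ and $a\alpha\le b$. Let $p$ be feasible.

(a) If $a\alpha\le2$, then $|R(p)|\le\big(1+\frac{2+b\Delta}{an}\big)nr$.

(b) If $\gamma_0\ge1$ and $16\bar e+32a\alpha\log(1+c)\le S$, then $|R(p)|\le nr$.

*Proof.* The Motzkin–Straus theorem [13] gives $x^T(A+I)x\ge|x|^2/\alpha(H)$ for $x\ge0$. Applying it to each block yields

$$x^TEx\ge(2-a\alpha)\|x\|^2\qquad(x\ge0). \tag{5}$$

(a) For $y=\gamma(p)/c$, Lemma 4 and (5) give $a|y|^2\le|y|$. The average SINR is thus at most
$$\frac{c}{an}=\gamma_0\frac{S}{an}\le\gamma_0\Big(1+\frac{2+b\Delta}{an}\Big).$$
Concavity of $\log(1+\cdot)$ gives the claim.

(b) Let $Z=4\log(1+c)$, which exceeds 1 because $c\geq S\geq2$. Define

$$\zeta_k=\min\{\gamma_k(p)/\gamma_0-1,\ Z\}\in[-1,Z],\qquad \psi(s)=\min\{s^2,|s|\},\qquad\Psi=\sum_k\psi(\zeta_k).$$

Apply Lemma 4 to $y=(\mathbf 1+\zeta)/S$ and expand, using $(B+I)\mathbf 1=S\mathbf 1$. This gives

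$$S\sum_k\zeta_k\le-\zeta^T(B+I)\zeta\le-\zeta^TE\zeta .$$

Write $\zeta=u+v$, where $u$ keeps the coordinates in $[-1,1]$ and $v$ keeps those in $(1,Z]$. Then $\Psi=\|u\|^2+|v|$, and

$$u^TEu\ge-\bar e\|u\|^2,\qquad 2u^TEv\ge-2\bar e|v|,\qquad v^TEv\ge-a\alpha Z|v|.$$

The first two bounds use the absolute row sums of $E$, and the third uses (5). Hence

$$\sum_k\zeta_k\le\frac{2\bar e+a\alpha Z}{S}\,\Psi\le\frac\Psi8 . \tag{6}$$

Put $\kappa=\gamma_0/(1+\gamma_0)\in[\frac12,1)$. We claim that

$$R_k(p)-r\le\kappa\zeta_k-\kappa^2\psi(\zeta_k)/4. \tag{7}$$

If $\zeta_k<Z$, the left side is $\log(1+\kappa\zeta_k)$. Then (7) follows from $\log(1+s)\le s-\psi(s)/4$ for $s>-1$ and from $\psi(\kappa s)\ge\kappa^2\psi(s)$. If $\zeta_k=Z$, the right side is at least $3Z/8\ge\log(1+c)\ge R_k(p)$.

Summing (7) and using (6), we obtain $|R(p)|-nr\le\kappa(\frac18-\frac\kappa4)\Psi\le0$. ∎

**Theorem 6.** Fix rational $\epsilon,\theta\in(0,1)$ and $K,\gamma^*\ge1$. Consider symmetric networks in which full power gives all locations a common rate $r$. In each row below, it is NP-hard to distinguish YES from NO.

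| | Antennas | YES | NO |
|---|---|---|---|
| (a) | $M\le2^n$ | $n^{1-\epsilon}r\mathbf 1\in\Lambda^{max}$ | full power maximizes the sum rate |
| (b) | a constant $M(K,\gamma^*)$ | $Kr\mathbf 1\in\Lambda^{max}$ | full power maximizes the sum rate |
| (c) | any fixed $M\ge2$ | $n^{1-\theta-\epsilon}r\mathbf 1\in\Lambda^{max}$ | no sum rate exceeds $(1+\frac12n^{-\theta})nr$ |

In (a) and (b), the full-power SINR lies in $[\gamma^*,8\gamma^*]$. In (c), we assume $\theta+\epsilon<1$, and $r$ is inverse polynomial in $n$.

*Proof.* For (a) start from (H1), and for (b) from (H2). Taking $N$ large in the first case and $\Delta$ large in the second, we may assume $\alpha\Delta\ge N$ and $2^\Delta\ge512\gamma^*$. Set

$$c=2^\Delta,\qquad m=\lceil500\,\alpha\Delta/N\rceil,\qquad a_0=\frac{c}{4\gamma^*n}.$$

By bisection, choose rational gains such that $a\in[a_0,2a_0]$ and $b\in[2\alpha a_0,4\alpha a_0]$. Since $a,b\le c$, these gains are below 1.

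We have $a\alpha\le b\le4a\alpha$, so $\bar e\le2+5a\alpha\Delta$. Also $\log(1+c)\le\Delta$, $an\ge128$ and $n\ge500\alpha\Delta$. Therefore

$$16\bar e+32a\alpha\log(1+c)\le32+112\,a\alpha\Delta\le an/2\le S .$$

Moreover $S\le an+\bar e\le2an$, and so $\gamma^*\le\gamma_0\le8\gamma^*$. Lemma 5(b) gives the NO case. Since $q\le S\le c$, we can take $M=c^2+2$.

In the YES case, the rate in (4) divided by $r$ is at least

$$\frac{\Delta/3}{\chi\,(501\alpha\Delta/N)\log(1+8\gamma^*)}=\Omega\Big(\frac N{\alpha\chi}\Big).$$

Under (H2), this is $\Omega(K_0)$ and $M$ is constant, which proves (b). Under (H1), it is $\Omega(N^{1-2\eta})$, while $n=O(N^{1+\eta})$ and $M=2^N+2\le2^n$. Taking $\eta$ small proves (a).

For (c), use (H1) with $\eta=\epsilon/5$, and set

$$g_{in}=1,\qquad g_{out}=\frac1{2\alpha},\qquad c=\frac1{2q},\qquad m=\big\lceil N^{(\theta+2\eta)/(1-\theta)}\big\rceil .$$

Every $M\ge2$ is admissible, and $r=\Omega(n^{-2})$. We have $\frac1{2\alpha}\le a\le\frac1\alpha$ and $1\le b\le2$, so Lemma 5(a) applies in the NO case. Its excess factor is at most $4\alpha/m$. This is $o(n^{-\theta})$, because $m/n^\theta\ge N^{2\eta}$.

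In the YES case, use $\log(1+c/2)\ge c/4$ and $r\le c/S$. The gain in (4) is at least $S/(4\chi m)\ge N/(16\alpha\chi)$. Since $n^{1-\theta}\le2N^{1+2\eta}$, this exceeds $n^{1-\theta-\epsilon}$ for large $N$. ∎

Sum rates can be compared exactly through the rational numbers $\prod_k(1+\gamma_k)$. Thus, unless P = NP, no polynomial-time algorithm can always find *any* improvement on full power for the YES networks of (a), although a factor $n^{1-\epsilon}$ is available.

### C. Hardness in All Directions

Theorem 6 concerns uniform traffic. To control the whole region, we construct a gain matrix that, in the NO case, behaves like a positive semidefinite matrix on nonnegative vectors. We start from Petrank's theorem [14].

- **(H3)** There is a rational $\eta_0\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs (YES) from graphs in which every 3-coloring leaves at least a fraction $\eta_0$ of the edges monochromatic (NO).

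Delete isolated vertices and add a root $o$. For each original edge $e$, choose an endpoint $v$, and add a vertex $z_e$ and the edges $\{v,z_e\}$ and $\{z_e,o\}$. The enlarged graph is 3-colorable in the YES case.

Let $\mathcal L$ be the set of pairs $\omega=(e,\sigma)$, where $e$ is an edge of the enlarged graph and $\sigma$ is one of the six proper colorings of its endpoints. Define

$$V_{\omega\omega'}=\mathbb 1\{e=e'\},\qquad W_{\omega\omega'}=\sum_{v\in e\cap e'}\frac1{2\deg v},\qquad C_{\omega\omega'}=\sum_{v\in e\cap e'}\frac{\mathbb 1\{\sigma(v)=\sigma'(v)\}}{2\deg v}.$$

Each of these matrices is a sum of matrices $ff^T$ with $f\ge0$. Their row sums are 6, 6 and 2, respectively. Entrywise $C\le W\le\frac34$, since every edge has an endpoint of degree at least two. The diagonals of $C$ and $W$ agree.

**Lemma 7.** Let $\beta=1-\eta_0/1500$. In the NO case, $x^TC^{\otimes d}x\le\beta^d\,x^TV^{\otimes d}x$ for all $d\ge1$ and $x\ge0$.

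This adapts the argument of Dinur and Steurer for expanding projection games [15]. A full proof is in Appendix B.

**Theorem 8.** Fix $\epsilon\in(0,1)$, $K\ge2$ and $M\ge2$. For symmetric networks with $P=O(n)$, it is NP-hard to distinguish the following cases.

- YES: the largest common rate in $\Lambda^{max}$ is at least $K$ times the largest common rate in $\Lambda^{st}$.
- NO: $\Lambda^{max}\subseteq(1+\epsilon)\Lambda^{st}$.

In these networks, $r_0\mathbf 1\in\Lambda^{st}$ for a constant $r_0=r_0(\epsilon,K)>0$.

*Proof.* Choose a rational $\delta\in(0,1)$ with $(1-\delta)^{-3}\le1+\epsilon$. Then choose a constant $d\geq1$ with $D:=\delta\beta^{-d}/2\ge6K$. Index the cells by $\mathcal L^d$ and set

$$g^+=\tfrac12I+\tfrac12V^{\otimes d}+DW^{\otimes d},\qquad g=g^+-DC^{\otimes d}.$$

The matrix $g^+$ is positive semidefinite. The matrix $g$ has unit diagonal, and its entries lie in $[0,1]$ because $\beta\ge\frac34$. Its row sums are
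$$q=\tfrac12(1+6^d)+D(6^d-2^d)\ge\tfrac23D6^d.$$
Take $c=\delta/q$ and $P=n/\delta$. Every $M\ge2$ is admissible, and $g\le B\le(1+\delta)g^+$ entrywise. Full power gives every location SINR at least $c/(1+2q)$, which provides $r_0$.

*YES case.* Fix a proper 3-coloring. For permutations $\pi_1,\dots,\pi_d$ of the colors, form the class of cells whose $i$th edge carries this coloring permuted by $\pi_i$, for every $i$. These $6^d$ classes partition the cells. (Covering all labels by randomizing a solution is an idea of [9].)

Between distinct cells of one class, $V^{\otimes d}$ vanishes and $W^{\otimes d}=C^{\otimes d}$, so the gain is zero. Time sharing among the classes gives each location a rate of at least $\log(1+c/2)/6^d\ge c/(4\cdot6^d)$. By Lemma 4, a common static SINR, and hence a common static rate, is at most $c/q$. The ratio is at least $D/6\ge K$.

*NO case.* Lemma 7 gives $D\,x^TC^{\otimes d}x\le\frac\delta2x^TV^{\otimes d}x\le\delta\,x^Tg^+x$ for $x\ge0$. Therefore

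$$x^TBx\ge(1-\delta)\,x^Tg^+x\qquad(x\ge0). \tag{8}$$

For $y\ge0$, let $\nu(y)$ be the largest eigenvalue of $Y^{1/2}g^+Y^{1/2}$. It is also the largest eigenvalue of $(g^+)^{1/2}Y(g^+)^{1/2}$, so $\nu$ is convex and homogeneous. The first matrix has a nonnegative leading eigenvector. Hence (8) and Lemma 4 give $\nu(\gamma(p)/c)\le1/(1-\delta)$ for every feasible $p$.

Let $\mu\in\Lambda^{max}$. By concavity, $\mu_k\le\log(1+c\bar y_k)$ for all $k$, where $\bar y$ is a convex combination of vectors $\gamma(p)/c$. Thus $\bar y\le\mathbf 1$ and $\nu(\bar y)\le1/(1-\delta)$.

Put $y=(1-\delta)^3\bar y$. The matrix $Y^{1/2}BY^{1/2}$ has norm at most $(1+\delta)(1-\delta)^2\le1-\delta$. Consequently,

$$p=\sum_{j\ge0}(YB)^jy=Y^{1/2}\big(I-Y^{1/2}BY^{1/2}\big)^{-1}Y^{1/2}\mathbf 1$$

is nonnegative and satisfies $\|p\|\le\sqrt n/\delta\le P$. It solves $p_k=y_k(1+(Bp)_k)$, so $\gamma(p)=cy$. By concavity, $R(p)\ge(1-\delta)^3\mu$. Hence $\mu\in(1+\epsilon)\Lambda^{st}$. ∎

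## V. Stability Analysis of Polynomial-Time Policies

We can now prove the main result. As in [4], we turn a policy into an algorithm by simulating it.

**Theorem 9.** Assume NP ⊄ BPP. Fix rational $\epsilon\in(0,1)$, $\theta>0$ and $K\ge2$. For each of the following classes of instances on symmetric networks, no polynomial-time policy has backlog bounded by a polynomial in the size throughout the class.

(a) $M\le2^n$, and $\lambda\in(1+n^{-\theta})\Lambda^{st}\cap n^{-1+\epsilon}\Lambda^{max}$.

(b) $M$ is a suitable constant depending only on $K$, and $\lambda\in(1+n^{-\theta})\Lambda^{st}\cap K^{-1}\Lambda^{max}$.

(c) $M\ge2$ is any fixed number, $\theta+\epsilon<1$, and $\lambda\in(1+n^{-\theta})\Lambda^{st}\cap n^{-1+\theta+\epsilon}\Lambda^{max}$.

(d) $M\ge2$ is any fixed number, and time sharing multiplies the largest common rate by at least $K$. The vector $\lambda$ is supplied by any fixed deterministic polynomial-time algorithm that outputs some $\lambda\notin(1+\epsilon)\Lambda^{st}$ on every such network.

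Part (d) says that the barrier remains even if the designer may choose the traffic.

*Proof.* Suppose that some policy has backlog at most $Q$, a polynomial in the size, throughout one of the classes. We solve the corresponding problem of Theorem 6 or Theorem 8.

*Step 1: choice of traffic.* We construct $\lambda$ so that YES instances belong to the class, while NO instances satisfy

$$\max_k(\lambda_k-\mu_k)\ge\xi\quad\text{for all }\mu\in\Lambda^{max}. \tag{9}$$

Both $1/\xi$ and $|\lambda|$ will be polynomially bounded.

For (a)–(c), use the corresponding row of Theorem 6 with $\epsilon/2$, $2K$ and $\gamma^*=1$. Take $\lambda=\lambda_0\mathbf 1$, with $\lambda_0$ rational and
$$(1+\tfrac34n^{-\theta})r\le\lambda_0\le(1+n^{-\theta})r.$$
For large $n$, YES instances belong to the class. In NO instances, the bound on the sum rate extends to $\Lambda^{max}$ by convexity, and gives (9) with $\xi=n^{-\theta}r/4$.

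For (d), use Theorem 8 with $\epsilon/5$, and run the algorithm to obtain $\lambda$. Answer NO unless $\lambda\in[0,M]^n$, which stability requires. Choose rational SINR targets between $e^{\lambda_k/(1+\epsilon)}-1$ and $e^{\lambda_k/(1+\epsilon/2)}-1$. Their feasibility is a linear program in $p$.

If the targets are feasible, then $\lambda\in(1+\epsilon)\Lambda^{st}$, and we answer NO. Otherwise $\lambda\notin(1+\epsilon/2)\Lambda^{st}$. In a NO instance, this implies $\lambda\notin(1+\epsilon/5)\Lambda^{max}$. By convexity, $\mu+(\epsilon r_0/5)\mathbf 1\in(1+\epsilon/5)\Lambda^{max}$ for every $\mu\in\Lambda^{max}$. Hence (9) holds with $\xi=\epsilon r_0/5$.

*Step 2: separation of the backlogs.* Let $T=\lceil(2Q+|\lambda|+3)/\xi\rceil$.

In a YES instance, $\int_0^{2T}\mathbb E|X(s)|\,ds\le2TQ$. Some integer $t\in(T,2T]$ therefore has $\int_{t-1}^t\mathbb E|X(s)|\,ds\le2Q$. For this $t$, we have $\mathbb E|X(t)|\le2Q+|\lambda|$.

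In a NO instance, let $\mu\in\Lambda^{max}$ be the expected average of the rate vectors offered on $[0,t]$. Then $\mathbb EX_k(t)\ge t(\lambda_k-\mu_k)$. By (9), $\mathbb E|X(t)|\ge\xi t\ge2Q+|\lambda|+3$ for all $t\geq T$.

*Step 3: simulation.* Uniformize the process at a polynomially bounded integer rate $\Gamma\ge|\lambda|+n\log M$. Each slot then contains a Poisson number of ticks. A tick is an arrival at $k$ with probability $\lambda_k/\Gamma$. It is a departure from a nonempty $k$ with probability equal to the current rate of $k$ divided by $\Gamma$. Otherwise nothing happens.

Truncating the Poisson variables at a polynomial bound and computing probabilities to polynomially many bits causes exponentially small errors. A run up to time $2T$ thus takes polynomial time. The variable $|X(t)|$ is bounded by the number of arrivals, so its variance is polynomial. By Chebyshev's inequality, polynomially many runs estimate $\mathbb E|X(t)|$ within 1, for all integers $t\le2T$ simultaneously, with probability at least $2/3$. This distinguishes YES from NO and gives NP ⊆ BPP, a contradiction. ∎

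Theorems 3(a) and 9 give the threshold. For every fixed $\theta>0$, an efficient policy attains polynomial backlog on $(1+n^{-\theta})^{-1}\Lambda^{st}$ in all networks. No efficient policy does so on $(1+n^{-\theta})\Lambda^{st}$, even under the promise that the traffic is far below capacity.

**Remark 10.** The exponent in Theorem 9(a) is optimal. Serving each location alone for a fraction $1/n$ of the time gives backlog at most $n$ whenever $\lambda\in\frac1{2n}\Lambda^{max}$. The very large $M$ in Theorem 6(a) is also necessary, since no rate exceeds $\log M$.

## VI. Numerical Example

Take two cells with one location each and a shared pilot. Let all gains equal 1, $\tau=\rho=P=1$, and $M=100$. Then $c=33$ in (3), and $\gamma_1\gamma_2<1$ for all powers. Every common static rate is therefore below $\log2\approx0.69$. Alternating between the cells gives each the rate $\frac12\log17.5\approx1.43$.

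The traffic $\lambda=(1,1)$ is thus stabilizable, but the log-SINR policy is unstable for it by Theorem 3(b). Hence [1, Thm. 5] must be read with the interior of $\Lambda^{st}$ in place of $\Lambda^{max}$. In this network the better schedule is obvious. Theorem 9 shows that in general it cannot be found efficiently.

## VII. Conclusion

The log-SINR policy can fall far short of the stability region. Nevertheless, for arbitrary gains and unless NP ⊆ BPP, its region is a sharp worst-case threshold for polynomial computation with polynomial backlog. It is also NP-hard to tell whether the static region of a given network is almost the whole stability region or misses it by a large constant factor. It remains open whether the constant $K$ in Theorem 8 can be replaced by a power of $n$.

## Appendix A: Proof of Theorem 3(b)

Discard the locations with $\lambda_k=0$. Constants below depend only on the network and $\lambda$. For $x\neq0$, put $u=x/|x|$.

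Since all gains are positive, (2) is strictly concave in the active log-powers. Its maximizer $p(x)$ is unique, depends only on $u$, and is continuous where $u>0$. The KKT conditions give

$$p_k=\frac{u_k}{\vartheta_{l_k}+h_k},\qquad h_k=\sum_ju_j\,\frac{\partial}{\partial p_k}\log(\text{denominator of }\gamma_j),$$

with multipliers $\vartheta_l\ge0$. Each $h_k$ lies between two positive constants. Summing over a cell and using complementary slackness gives $\vartheta_lP_l\le1$. Thus $p_k=\Theta(u_k)$. Writing $s_k(x)=\log\gamma_k(p(x))$ when $x_k>0$, we obtain

$$s_k(x)=\log u_k+O(1),\qquad R_k=O(u_k),\qquad |U(x)|=O(|x|). \tag{10}$$

Following Massoulié's Lyapunov function for proportional fairness [16], define
$$\Phi(x)=\sum_kx_k\varphi(\lambda_k)-U(x).$$
Let $e_k$ be the $k$th unit vector. Using the optimizer of a neighboring state as a candidate in (2) gives

$$\Phi(x+e_k)-\Phi(x)\ge\varphi(\lambda_k)-s_k(x+e_k), \tag{11}$$

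$$\Phi(x-e_k)-\Phi(x)\ge s_k(x-e_k)-\varphi(\lambda_k)\qquad(x_k\ge2). \tag{12}$$

By (10) and (11), arrivals at $k$ contribute at least $\lambda_k\log\frac{|x|+1}{x_k+1}-O(1)$ to the drift of $\Phi$. Departures contribute at least $-O(1)$. For $x_k\ge2$, this follows from (10), (12) and the boundedness of $u_k\log u_k$. For $x_k=1$, it follows from $R_k=O(1/|x|)$ and $|\Phi|=O(|x|)$. Hence there is $u_0>0$ such that the drift is at least 1 whenever $\min_ku_k<u_0$ and $|x|$ is large.

On the compact set $\min_ku_k\ge u_0$, the lower bound on the drift given by (11) and (12) converges uniformly, as $|x|\to\infty$, to

$$\sum_k(\lambda_k-R_k)\big(\varphi(\lambda_k)-\varphi(R_k)\big).$$

This is continuous in $u$. It is positive because $\varphi$ is strictly increasing and $R\ne\lambda$. So the drift of $\Phi$ is at least some $\delta_0>0$ outside a finite set $\mathcal F$.

Next, $\Phi$ is unbounded above. The set of $s\in\mathbb R^n$ such that $s\le\log\gamma(p)$ for some feasible $p>0$ is closed, convex, downward closed and bounded above. It does not contain $(\varphi(\lambda_k))_k$. A strictly separating vector is nonnegative, and can be perturbed and scaled to a positive integer vector $v$. Then $\Phi(jv)=j\Phi(v)\to\infty$.

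Choose $\Phi_0\ge0$ with $\Phi\le\Phi_0$ on $\mathcal F$. By convexity of the positive part, the drift of $(\Phi-\Phi_0)^+$ is at least $\delta_0\mathbb 1\{\Phi>\Phi_0\}$ in every state.

If the network were stable, the irreducible chain $X$ would be positive recurrent, and $\Pr\{\Phi(X(t))>\Phi_0\}$ would have a positive limit. Then $\mathbb E(\Phi(X(t))-\Phi_0)^+$ would grow linearly in $t$. By (10), so would $\mathbb E|X(t)|$, which contradicts stability. ∎

## Appendix B: Proof of Lemma 7

First let $d=1$ and $x\ge0$. Put $h_e=\sum_\sigma x_{(e,\sigma)}$. For $v\in e$, define $f_{ev}\in\mathbb R_+^3$ by $f_{ev}(i)=\sum_{\sigma:\sigma(v)=i}x_{(e,\sigma)}$, so that $|f_{ev}|=h_e$. Let $F_v$ be the average of $f_{ev}$ over the edges at $v$. Then
$$x^TVx=\sum_eh_e^2,\qquad x^TCx=\tfrac12\sum_v\deg(v)\|F_v\|^2.$$
With $\ell_{ev}=h_e^2-\|f_{ev}\|^2+\|f_{ev}-F_v\|^2\ge0$, it follows that

$$\ell:=\sum_e\sum_{v\in e}\ell_{ev}=2\,x^T(V-C)x .$$

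Color each vertex $v$ by a largest coordinate of $F_v$. Suppose both ends of $e$ receive color $i$. Since the colorings $\sigma$ are proper, some endpoint $v$ has $f_{ev}(i)\le h_e/2$. There are two cases.

- If all coordinates of $f_{ev}$ are at most $3h_e/4$, then $h_e^2-\|f_{ev}\|^2\ge h_e^2/4$.
- Otherwise $f_{ev}(j)-f_{ev}(i)\ge h_e/2$ for some $j$, while $F_v(j)\le F_v(i)$. Hence $\|f_{ev}-F_v\|^2\ge h_e^2/8$.

Summing over the monochromatic edges gives

$$\sum_{e\text{ monochromatic}}h_e^2\le8\ell . \tag{13}$$

For $v\in e$ we also have $\big|h_e-|F_v|\big|\le\sqrt{3\ell_{ev}}$. Let $m_0$ be the number of original edges. The edges of the enlarged graph split into $m_0$ paths of length three ending at $o$. Along its path, each $h_e$ is linked to $\bar h=|F_o|$ by at most five such inequalities. By Cauchy–Schwarz, $(h_e-\bar h)^2$ is at most 15 times the sum of the $\ell_{e'v}$ on that path. Thus

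$$\sum_e(h_e-\bar h)^2\le45\ell . \tag{14}$$

At least $\eta_0m_0$ edges are monochromatic, so (13) and (14) give $\eta_0m_0\bar h^2\le16\ell+90\ell$. Using (14) again,

$$x^TVx\le6m_0\bar h^2+90\ell\le\frac{726}{\eta_0}\,\ell=\frac{1452}{\eta_0}\,x^T(V-C)x .$$

Hence $x^T(\beta V-C)x\ge0$ for all $x\ge0$.

For general $d$, write

$$(\beta V)^{\otimes d}-C^{\otimes d}=\sum_{i=1}^dC^{\otimes(i-1)}\otimes(\beta V-C)\otimes(\beta V)^{\otimes(d-i)}.$$

Up to reordering the factors, each term is a sum of matrices $(\beta V-C)\otimes ff^T$ with $f\ge0$. The quadratic form of such a matrix at $x\ge0$ equals that of $\beta V-C$ at the nonnegative vector $\sum_jf_j\,x(\cdot,j)$. It is therefore nonnegative. ∎
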